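# Sharp Asymptotic Efficiency of Approximate Bayesian Computation Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian computation replaces evaluation of a likelihood by simulation from the model. Suppose that a $p$-dimensional parameter is estimated from a $d$-dimensional summary statistic that is asymptotically normal at rate $a_n$. Li & Fearnhead (2018a) found the limiting distribution of the posterior mean for bandwidths that are $o(a_n^{-3/5})$, and showed that importance sampling with $N$ simulations can inflate its variance by a factor of only $1+Q/N$, for an unspecified $Q$. We sharpen both results. We prove a limit theorem that holds uniformly over vanishing bandwidths, with no condition on their rate, and give a necessary and sufficient condition for efficiency. We then optimize $Q$ over kernels, bandwidths and proposal distributions. When $d=p$ the optimum lies between $e(p-1)$ and $e(p+1)$. When $d>p$ and the kernel is matched to the variance of the summary, the optimum has order $p+d^{1/2}$.

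## 1. Introduction

When a model can be simulated but its likelihood cannot be computed, parameter values can be judged by how closely their simulated data resemble the observations. Approximate Bayesian computation (Pritchard et al., 1999) turns this comparison into a posterior distribution.

Let $\pi$ be a prior density for $\theta\in\mathcal P\subset\mathbb R^p$. Let $S_n\in\mathbb R^d$ summarize a data set of size $n$, with observed value $s_{\rm obs}$. For a kernel $K$ with values in $[0,1]$ and a bandwidth $\varepsilon>0$, put
$$
L_{j,n}(\theta)=E_\theta\big[K\{(S_n-s_{\rm obs})/\varepsilon\}^j\big]\qquad(j=1,2).
$$
The approximate posterior is proportional to $\pi L_{1,n}$. We write $h_{\rm ABC}(\varepsilon)$ for the mean of a function $h(\theta)$ under it, and $\theta_{\rm ABC}$ for the mean of $\theta$. The latter can be estimated as follows.

**Algorithm 1.** Importance sampling with proposal density $q$.

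1. Draw $\theta_1,\ldots,\theta_N$ independently from $q$, and simulate a summary $S_n^{(i)}$ at each $\theta_i$.
2. Set $K_i=K\{(S_n^{(i)}-s_{\rm obs})/\varepsilon\}$. In version 1, replace $K_i$ by a Bernoulli variable with this mean. In version 2, leave it unchanged.
3. Return $\hat\theta=\sum_i\omega_i\theta_i/\sum_i\omega_i$, where $\omega_i=K_i\pi(\theta_i)/q(\theta_i)$.

Li & Fearnhead (2018a) studied these estimators for summaries that satisfy a central limit theorem at rate $a_n$. Their Theorem 1 gives the limiting distribution of $h_{\rm ABC}$ when $\varepsilon=o(a_n^{-3/5})$, with three sufficient conditions for efficiency. Their Theorem 3 shows that, when $d=p$, version 1 with a suitable proposal has efficiency $N/(N+Q)$ for some $Q$. Thus $Q$ is the number of simulations at which the Monte Carlo variance equals the sampling variance. Its size, and its dependence on $p$ and $d$, were not determined.

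Our first result removes the rate condition on the bandwidth. After a deterministic centring, the posterior mean has an expansion that is uniform over all vanishing bandwidths, so it covers bandwidths that decay arbitrarily slowly or are chosen from the data. It needs only first derivatives, polynomial tail bounds and no Edgeworth expansion. We also characterize efficiency, and bound the loss when it fails.

Our other results determine how small $Q$ can be. No kernel, bandwidth or proposal gives a limit below $e(p-1)$. When $d=p$, version 2 with a Gaussian kernel achieves $e(p+1)$. Additional summaries, with the kernel matched to their variance, add a cost of order $(d-p)^{1/2}$, and this order cannot be improved. Version 1 attains the same orders with the uniform kernel, but with the Gaussian kernel it has $Q\ge2^p$.

The closest earlier work on the posterior mean is that of Frazier et al. (2018). For the uniform kernel they relax the bandwidth condition to $\varepsilon=o(a_n^{-1/2})$, under polynomial tail bounds. Their Theorem 3 treats $d=p=1$, and their Theorem 4 treats $d>p$ with $a_n\varepsilon\to\infty$. In the scalar case they also identify a bias of order $\varepsilon^2$, and point out that normality persists around the bias. Their expansion has remainder $O(\varepsilon^{1+\beta})$ under smoothness of order $\beta$, which is negligible only for bandwidths that decay polynomially in $a_n$. Li & Fearnhead (2018b) study regression adjustment, Lawless et al. (2023) allow summaries with different rates, and Nguyen (2026) gives rate-optimal risk bounds.

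On the Monte Carlo side, Fearnhead & Prangle (2012) and Alsing et al. (2018) choose the proposal to maximize an effective sample size for a given target. Blum (2010), Barber et al. (2015) and Biau et al. (2015) obtain rates in $N$ for recovering the posterior given the summary at fixed $n$, and these rates deteriorate quickly with $d$. We know of no earlier bounds on $Q$ that optimize jointly over the kernel, bandwidth and proposal.

## 2. Notation and Set-up

The data are generated at an interior point $\theta_0$ of $\mathcal P$. Limits are taken as $n\to\infty$ with $p$ and $d$ fixed, and $m=d-p$. For a function $s:\mathcal P\to\mathbb R^d$ and a sequence $a_n\to\infty$, write $W_n=a_n\{S_n-s(\theta)\}$ when $S_n$ is drawn at $\theta$. Put $w_{\rm obs}=a_n\{s_{\rm obs}-s(\theta_0)\}$ and $\|v\|_\Lambda^2=v^T\Lambda v$. The function $h$ is real-valued, and vectors are treated coordinatewise. The conditions involve an exponent $\kappa>p+1$ and constants $C$ and $r_0$.

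**Condition 1.** The prior density is continuous and positive at $\theta_0$, and $h$ is differentiable at $\theta_0$, with gradient $g$.

**Condition 2.** The function $s$ is continuously differentiable near $\theta_0$, and its Jacobian $D$ at $\theta_0$ has rank $p$. For every $\delta>0$, $\inf_{\|\theta-\theta_0\|>\delta}\|s(\theta)-s(\theta_0)\|>0$.

**Condition 3.** Under every sequence $\theta_n\to\theta_0$, $W_n$ converges in distribution to $W\sim N(0,A)$, where $A$ is positive definite. For all $n$, $\theta$ and $u>0$,
$$
{\rm pr}_\theta(\|W_n\|>u)\le M(\theta)u^{-\kappa},
$$
where $M\ge1$ is bounded near $\theta_0$ and $\int(1+|h|)M\pi<\infty$.

**Condition 4.** (i) The kernel is $K(v)=\bar K(\|v\|_\Lambda)$, where $\Lambda$ is positive definite, $\bar K$ is nonincreasing, $\bar K(r)\le Cr^{-\kappa}$ and $0<\int K<\infty$. (ii) For $r\ge r_0$, $\bar K$ is Lipschitz on $[r,\infty)$ with constant $Cr^{-\kappa-1}$.

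Part (ii) holds for Gaussian kernels and for all compactly supported kernels. The next condition is needed only for bandwidths of smaller order than $1/a_n$. We write $\phi(\cdot\,;\mu,\Sigma)$ for a normal density and $\phi(\cdot)$ for the standard one.

**Condition 5.** The variable $W_n$ has a density $f_n(w\mid\theta)$, which is at most $M(\theta)(1+\|w\|)^{-\kappa}$ if $\theta$ is near $\theta_0$ or $\|w\|\ge r_0$. Moreover, $f_n(w_n\mid\theta_n)\to\phi(w;0,A)$ whenever $(w_n,\theta_n)\to(w,\theta_0)$.

Fix any sequence $\bar\varepsilon_n\to0$ with $a_n\bar\varepsilon_n\to\infty$. Let $\mathcal E_n=(0,\bar\varepsilon_n]$ if Condition 5 holds. Otherwise let $\mathcal E_n=[c_0/a_n,\bar\varepsilon_n]$ for an arbitrary $c_0>0$. Condition 4(ii) can be omitted from all our results if $a_n\bar\varepsilon_n^{\,\kappa-p}\to0$.

The conditions of Li & Fearnhead (2018a) imply Conditions 1–3 and 4(i) for every $\kappa$, so Condition 4(ii) is not needed in their range of bandwidths. They also imply Condition 5 when the determinant of the asymptotic variance of the summary is bounded away from zero on $\mathcal P$.

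## 3. Posterior mean asymptotics

Define
$$
\mathcal I=D^TA^{-1}D,\qquad P=(D^T\Lambda D)^{-1}D^T\Lambda .
$$
The benchmark for efficiency is $g^T\mathcal I^{-1}g$, the limiting variance of the maximum likelihood estimator based on the summary (Li & Fearnhead, 2018a, Theorem 1). We centre $h_{\rm ABC}$ at the value it would take if neither the observed nor the simulated summaries had any noise:
$$
h_\varepsilon=\frac{\int h(\theta)\pi(\theta)K[\{s(\theta)-s(\theta_0)\}/\varepsilon]\,d\theta}{\int\pi(\theta)K[\{s(\theta)-s(\theta_0)\}/\varepsilon]\,d\theta}.
$$
This depends neither on $n$ nor on the data.

The columns of $A^{-1/2}D\mathcal I^{-1/2}$ are orthonormal, so there is a $d\times m$ matrix $F$ for which $G=(D\mathcal I^{-1/2},F)$ satisfies $GG^T=A$. For $w\in\mathbb R^d$ write $G^{-1}w=(U,V)\in\mathbb R^p\times\mathbb R^m$. When $w=W$, these two vectors are independent and standard normal.

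Let $v$ have density proportional to $K$, let $\xi$ consist of the last $m$ coordinates of $G^{-1}v$, and let $Z'\sim N(0,I_m)$ be independent of $v$. Set
$$
\eta_c(V)=E(c\xi\mid c\xi+Z'=V)\quad(0\le c<\infty),\qquad\eta_\infty(V)=V,
$$
and
$$
\psi_c(w)=\mathcal I^{-1/2}U+PF\eta_c(V).
$$
The second term is absent when $d=p$.

**Theorem 1.** *Assume Conditions 1–4.*

*(i) In probability,*
$$
\sup_{\varepsilon\in\mathcal E_n}\left|a_n\{h_{\rm ABC}(\varepsilon)-h_\varepsilon\}-g^T\psi_{a_n\varepsilon}(w_{\rm obs})\right|\to0.\tag{1}
$$
*In particular, if $\varepsilon_n\in\mathcal E_n$ is possibly random and $a_n\varepsilon_n\to c\in[0,\infty]$ in probability, then $a_n\{h_{\rm ABC}(\varepsilon_n)-h_{\varepsilon_n}\}\to g^T\psi_c(W)$ in distribution.*

*(ii) The limit has mean zero, and*
$$
g^T\mathcal I^{-1}g\le{\rm var}\{g^T\psi_c(W)\}\le g^TPAP^Tg.
$$
*The upper bound is attained at $c=\infty$. The lower bound is attained if and only if $c=0$ or*
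$$
g^TP=g^T\mathcal I^{-1}D^TA^{-1},\tag{2}
$$
*and the limit is then normal.*

*(iii) As $\varepsilon\to0$, $h_\varepsilon=h(\theta_0)+o(\varepsilon)$. Suppose further that $s$ and $h$ are twice continuously differentiable near $\theta_0$, that $\pi$ is differentiable at $\theta_0$, and that $\kappa>p+2$. Then $h_\varepsilon=h(\theta_0)+b\varepsilon^2+o(\varepsilon^2)$, with*
$$
b=\frac{\int_{\mathbb R^p}z_1^2\bar K(\|z\|)\,dz}{\int_{\mathbb R^p}\bar K(\|z\|)\,dz}\left\{\frac12\sum_{i=1}^p\partial_i^2h_*(0)+\nabla h_*(0)^T\nabla\log\pi_*(0)\right\}.
$$
*Here $h_*$ and $\pi_*$ are $h$ and the prior density in the local coordinates $z=(D^T\Lambda D)^{1/2}P\{s(\theta)-s(\theta_0)\}$.*

Consider deterministic bandwidths. The centring can be replaced by $h(\theta_0)$ exactly when $a_n\{h_{\varepsilon_n}-h(\theta_0)\}\to0$. Under the smoothness in (iii), $\varepsilon_n=o(a_n^{-1/2})$ is sufficient for this, and it is necessary when $b\ne0$. So the threshold found by Frazier et al. (2018) for the uniform kernel is the exact one for general kernels and dimensions. Part (i) continues to hold beyond that threshold, for example at $\varepsilon_n=1/\log a_n$.

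Condition (2) says that least squares with weight matrix $\Lambda$ and generalized least squares give the same estimator of $g^T\theta$, a question studied for linear models by Kruskal (1968). It holds if $d=p$ or $\Lambda\propto A^{-1}$, which are the cases given by Li & Fearnhead (2018a). More generally it holds whenever $A\Lambda$ preserves the column space of $D$. When (2) fails, every $c>0$ loses efficiency, and $c=\infty$ loses most.

The limit need not be normal. If (2) fails, $K$ has compact support and $0<c<\infty$, then $g^TPF\eta_c(V)$ is bounded and nonconstant. Cramér's theorem, that independent summands of a normal variable are normal, then excludes normality.

## 4. Asymptotic Properties of the Importance Sampling Algorithm

### 4.1. Asymptotic Monte Carlo error

In this section the conditions are imposed with $h$ equal to each coordinate of $\theta$. Given the data, the asymptotic variance of $N^{1/2}(\hat\theta-\theta_{\rm ABC})$ as $N\to\infty$, for version $j$ of Algorithm 1, is the usual one for a ratio estimator:
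$$
\Sigma_{j,n}=\left(\int\pi L_{1,n}\right)^{-2}\int(\theta-\theta_{\rm ABC})(\theta-\theta_{\rm ABC})^T\,\frac{\pi(\theta)^2L_{j,n}(\theta)}{q(\theta)}\,d\theta .
$$
We compare it with the sampling variance through
$$
Q_{j,n}(\varepsilon,q)=\frac{a_n^2}{p}\,{\rm tr}(\mathcal I\,\Sigma_{j,n}),\qquad Q^*_{j,n}=\inf_{0<\varepsilon\le\bar\varepsilon_n}\ \inf_qQ_{j,n}(\varepsilon,q),
$$
with $Q_{j,n}=\infty$ if $\int\pi L_{1,n}=0$. The inner infimum is over all densities, so the tuning may depend on the data and on $\theta_0$. Since $L_{2,n}\le L_{1,n}$, we have $Q_{2,n}\le Q_{1,n}$, with equality for the uniform kernel.

Li & Fearnhead (2018a) define efficiency by adding the sampling and Monte Carlo variances. When $\theta_{\rm ABC}$ is efficient, their criterion applied to the loss $\|\cdot\|_{\mathcal I}^2$ gives $N/(N+Q_{j,n})$. Thus $Q_{1,n}$ corresponds to the constant in their Theorem 3, averaged over the coordinates of $\mathcal I^{1/2}\theta$.

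### 4.2. Limits to asymptotic efficiency

By the Gaussian kernel we mean $\bar K(r)=\exp(-r^2/2)$, and by the uniform kernel $\bar K(r)=1(r\le1)$.

**Theorem 2.** *Assume Conditions 1–5.*

*(i) For every kernel, $Q^*_{1,n}\ge Q^*_{2,n}\ge\max\{1,e(p-1)\}-o_p(1)$.*

*(ii) If $\Lambda\propto A^{-1}$ and $m\ge5$, then also $Q^*_{2,n}\ge\{(m-4)/2\}^{1/2}-o_p(1)$.*

*(iii) For the Gaussian kernel with $\Lambda\propto A^{-1}$, $Q^*_{1,n}\ge2^p-o_p(1)$.*

The bounds express a trade-off. A large bandwidth spreads out the posterior, so its mean is harder to estimate from a sample. A small bandwidth makes the weights variable, because they then depend strongly on the noise in the simulated summaries.

### 4.3. Efficient kernels and proposal distributions

Write $G^{-1}w_{\rm obs}=(U_n,V_n)$ and $\nu_n=(m/2+\|V_n\|^2)^{1/2}$. Then $\nu_n=0$ if $d=p$, and in general $\nu_n^2$ converges in distribution to $m/2+\chi_m^2$.

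As in Li & Fearnhead (2018a), the proposal is centred at a pilot value $\mu_n$ with $a_n(\mu_n-\theta_0)=O_p(1)$. Its standardized displacement from an efficient estimator is $\Delta_n=a_n\mathcal I^{1/2}(\mu_n-\theta_0)-U_n$. For $\beta\in(0,1/2)$ and $x_n>0$, take
$$
\varepsilon_n=\frac{x_n^{1/2}}{a_n},\qquad q_n(\theta)=\beta\pi(\theta)+\beta T_n(\theta)+(1-2\beta)\,\phi\{\theta;\mu_n,(x_n+2)a_n^{-2}\mathcal I^{-1}\}.\tag{3}
$$
Here $T_n$ is the multivariate $t$ density with centre $\mu_n$, scale matrix $a_n^{-2}\mathcal I^{-1}$ and $\gamma$ degrees of freedom. The first two components are defensive in the sense of Hesterberg (1995).

**Theorem 3.** *Assume Conditions 1–3 with $\kappa>2p+2$ and $\int\|\theta\|^2M\pi<\infty$. Let $\Lambda=A^{-1}$.*

*(i) Use the Gaussian kernel and (3), with $0<\gamma<\kappa-2p-2$ and $p+\nu_n+\|\Delta_n\|^2\le x_n=O_p(1)$. Then*
$$
Q_{2,n}(\varepsilon_n,q_n)\le\frac{e}{1-2\beta}\left(x_n+1+\frac{\|\Delta_n\|^2}{p}\right)+o_p(1).
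$$
*Moreover, for every fixed $N$ and $u>0$, version 2 satisfies*
$$
{\rm pr}\big(a_n^2\|\hat\theta-\theta_{\rm ABC}\|_{\mathcal I}^2>pu\mid s_{\rm obs},\mu_n,x_n\big)\le\frac4N\left\{\frac{Q_{2,n}(\varepsilon_n,q_n)}u+\frac e{1-2\beta}\right\}+o_p(1).\tag{4}
$$

*(ii) For the Gaussian kernel, $Q^*_{2,n}\le e(p+1+\nu_n)+o_p(1)$.*

*(iii) For the uniform kernel, $Q^*_{1,n}\le12e(p+2+\nu_n)+o_p(1)$.*

When $d=p$, Theorems 2 and 3 show that the Gaussian kernel has
$$
|Q^*_{2,n}-ep|\le e+o_p(1),
$$
and that no other kernel improves on it asymptotically by more than $2e$. When $d>p$ and $\Lambda=A^{-1}$, both bounds have order $p+m^{1/2}$, with numerical constants that do not depend on the model.

Part (i) shows that an accurate pilot is not essential. If its error is comparable to the sampling error, then $\|\Delta_n\|^2$ has order $p$, and the bound changes only by a constant factor. Inequality (4) shows that the upper bound is meaningful at finite $N$: a large multiple of $p+m^{1/2}$ simulations makes the Monte Carlo error a small fraction of the sampling error, with high probability.

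## 5. Examples

Let $S_n\sim N(\theta,1/n)$, with a standard normal prior, $h(\theta)=\theta$ and $K(v)=\exp(-v^2/2)$. Then
$$
h_{\rm ABC}(\varepsilon)=\frac{s_{\rm obs}}{1+\varepsilon^2+1/n},\qquad h_\varepsilon=\frac{\theta_0}{1+\varepsilon^2},\qquad b=-\theta_0 .
$$
Uniformly in $\varepsilon$, $n^{1/2}\{h_{\rm ABC}(\varepsilon)-h_\varepsilon\}=w_{\rm obs}/(1+\varepsilon^2)+O_p(n^{-1/2})$. Thus (1) fails unless $\bar\varepsilon_n\to0$, and the range of bandwidths in Theorem 1 cannot be enlarged.

The Monte Carlo bounds can be evaluated without specifying a model. If $d=p=10$, the optimal constant is asymptotically between 24 and 30, whereas accepting and rejecting with the Gaussian kernel gives at least 1024. If $p=3$, $m=1000$, $\Lambda=A^{-1}$ and $\|V_n\|^2$ is at its limiting mean, the optimal constant is between 22 and 117.

## 6. Discussion

For point estimation in the large-data limit, well-tuned approximate Bayesian computation has a cost that is linear in the number of parameters and sublinear in the number of summaries. The tuning that achieves this is unsuitable for interval estimation without adjustment, since under (3) the limiting posterior variance is inflated by the factor $1+x_n$.

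Our limits take $n\to\infty$ before $p$ or $d$ is allowed to grow. The upper bounds treat $A$, $\mathcal I$ and the pilot as given, and do not count the cost of learning them. The lower bounds concern the asymptotic variance of Algorithm 1, and do not cover regression adjustment or dependent simulations. When $d>p$, we have determined the order of the optimal constant but not its leading coefficient.

# Supplementary Material

## 7. Proof of Results from Section 3

### 7.1. Overview and notation

All statements are invariant under invertible affine changes of the parameter and of the summary, with $\Lambda$ transformed accordingly. We take $\theta_0=0$, $s(0)=0$ and $h(0)=0$. Constants $C$ may change between occurrences, and bounds are asserted for large $n$. Outer probability is used if a supremum or infimum is not measurable.

Let $B$ be a small bounded neighbourhood of zero on which $\pi$ and $M$ are bounded, $|h(\theta)|\le C\|\theta\|$ and $\|s(\theta)\|\ge\|\theta\|/C$. Off $B$, Condition 2 gives $\|s(\theta)\|\ge\delta$ for some $\delta>0$.

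Because $w_{\rm obs}$ is tight, it suffices to prove our statements uniformly for $w_{\rm obs}$ in a compact set. By passing to subsequences, we may therefore replace $w_{\rm obs}$ and $\varepsilon$ by deterministic sequences satisfying
$$
w_n\to w,\qquad\varepsilon_n\in\mathcal E_n,\qquad c_n=a_n\varepsilon_n\to c\in[0,\infty].\tag{5}
$$
The case $c=0$ occurs only under Condition 5.

For finite $c$, we pass to a Gaussian linear model in which the kernel acts as additional noise, as described by Wilkinson (2013) and Fearnhead (2017). For $c=\infty$, we write the kernel as a mixture of indicators of balls. The noise then matters only in a shell of width about $1/a_n$ around the boundary of each ball.

Specifically, for $0<\lambda<1$ the set $O_\lambda=\{v:K(v)>\lambda\}$ is an open or closed centred ball for $\|\cdot\|_\Lambda$. Let $r_\lambda$ be its radius, taken to be zero if it is empty. Then
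$$
K(v)=\int_0^11(v\in O_\lambda)\,d\lambda,\qquad r_\lambda\le C\lambda^{-1/\kappa},\tag{6}
$$
so $\int_0^1r_\lambda^i\,d\lambda<\infty$ for $0\le i<\kappa$. Put $k_0=\int_{\mathbb R^p}K(Dt)\,dt\in(0,\infty)$.

### 7.2. Proof of Theorem 1

We use three lemmas, which are proved in Section 7.3.

**Lemma 1.** *Suppose that (5) holds with $c<\infty$. For $j=1,2$ and every $t\in\mathbb R^p$,*
$$
c_n^{-d}L_{j,n}(t/a_n)\to\ell_j(t)=\int\phi(w-Dt-cv;0,A)K(v)^j\,dv.
$$
*Moreover, $c_n^{-d}L_{j,n}(\theta)$ is at most $C(1+a_n\|\theta\|)^{-\kappa}$ on $B$, and at most $CM(\theta)a_n^{-\kappa}$ off $B$.*

**Lemma 2.** *Suppose that (5) holds with $c=\infty$, and let $R_n(\theta)=L_{1,n}(\theta)-K\{s(\theta)/\varepsilon_n\}$. Then*
$$
\int|R_n|\pi=O(\varepsilon_n^{p-1}/a_n),\qquad a_n\varepsilon_n^{-p}\int hR_n\pi\to\pi(0)k_0\,g^TPw.
$$

**Lemma 3.** *Let $m\ge1$. The map $(c,V)\mapsto\eta_c(V)$ is continuous on $[0,\infty]\times\mathbb R^m$. If $V$ is standard normal and $c>0$, then $\eta_c(V)$ has mean zero, and its variance matrix is positive definite and at most $I_m$.*

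*Proof of Theorem 1.* Substitute $\theta=\varepsilon t$ on $B$ and use dominated convergence, noting that $\bar K$ has only countably many discontinuities. Since $K(s/\varepsilon)\le C\varepsilon^\kappa$ off $B$, this gives
$$
\varepsilon^{-p}\int\pi K(s/\varepsilon)\to\pi(0)k_0,\qquad\varepsilon^{-p-1}\int h\pi K(s/\varepsilon)\to\pi(0)\int g^Tt\,K(Dt)\,dt=0.\tag{7}
$$
Hence $h_\varepsilon=o(\varepsilon)$.

For (i), the continuity in Lemma 3 makes it enough to show, under (5), that $a_n\{h_{\rm ABC}(\varepsilon_n)-h_{\varepsilon_n}\}\to g^T\psi_c(w)$.

Suppose first that $c<\infty$, so that $a_nh_{\varepsilon_n}\to0$. Substitute $t=a_n\theta$ and apply Lemma 1. The complement of $B$ contributes $O(a_n^{p+1-\kappa})$ to the rescaled integrals, so
$$
a_nh_{\rm ABC}(\varepsilon_n)\to g^T\int t\,\ell_1(t)\,dt\Big/\int\ell_1(t)\,dt.
$$
Write $G^{-1}v=(\zeta,\xi)$. The ratio of integrals is the mean of $t$ under the joint density proportional to
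$$
\phi(U-\mathcal I^{1/2}t-c\zeta)\,\phi(V-c\xi)\,K(v).
$$
Given $v$, the mean of $t$ is $\mathcal I^{-1/2}(U-c\zeta)$. Also
$$
\|v\|_\Lambda^2=\|D(\mathcal I^{-1/2}\zeta+PF\xi)\|_\Lambda^2+\|(I_d-DP)F\xi\|_\Lambda^2.\tag{8}
$$
Thus, given $\xi$, the variable $\mathcal I^{-1/2}\zeta$ is symmetric about $-PF\xi$. Finally, the mean of $c\xi$ is $\eta_c(V)$. The mean of $t$ is therefore $\psi_c(w)$.

If $c=\infty$, use the identity
$$
h_{\rm ABC}(\varepsilon_n)-h_{\varepsilon_n}=\frac{\int hR_n\pi-h_{\varepsilon_n}\int R_n\pi}{\int\pi L_{1,n}}.
$$
By (7) and Lemma 2, the denominator is $\varepsilon_n^p\{\pi(0)k_0+o(1)\}$, and the second term in the numerator is $o(\varepsilon_n^p/a_n)$. After multiplication by $a_n$, the limit is $g^TPw$. This equals $g^T\psi_\infty(w)$ because $Pw=\mathcal I^{-1/2}U+PFV$.

For (ii), independence of $U$ and $V$ gives
$$
{\rm var}\{g^T\psi_c(W)\}=g^T\mathcal I^{-1}g+g^TPF\,{\rm var}\{\eta_c(V)\}\,F^TP^Tg.
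$$
Lemma 3 yields the zero mean and both bounds. For $c>0$ it also shows that the lower bound is attained exactly when $g^TPF=0$. This is equivalent to (2), since both sides of (2) give $g^T$ when multiplied by $D$, and $D^TA^{-1}F=0$.

It remains to prove the expansion in (iii). Take $\Lambda=I_d$ and $D^TD=I_p$, so that $z=D^Ts$, and choose $B$ to be a centred ball in these coordinates. The vector $s-Dz$ is orthogonal to $Dz$ and is $O(\|z\|^2)$. Hence
$$
\|z\|\le\|s\|\le\|z\|+C\|z\|^3.
$$
With $\rho=\varepsilon r_\lambda$, the indicators of $s\in\varepsilon O_\lambda$ and $Dz\in\varepsilon O_\lambda$ can differ only where $\rho-C\rho^3\le\|z\|\le\rho$. The integral of $|h_*|\pi_*$ over this part of $B$ is at most $C\min(\rho^{p+3},1)\le C\rho^{p+2}$. By (6) and dominated convergence, replacing $K(s/\varepsilon)$ by $\bar K(\|z\|/\varepsilon)$ on $B$ changes the numerator of $h_\varepsilon$ by $o(\varepsilon^{p+2})$. The complement of $B$ contributes $O(\varepsilon^\kappa)$.

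Since $h_*(0)=0$ and $\pi_*$ is differentiable at zero, $h_*\pi_*$ has a second-order expansion with remainder $o(\|z\|^2)$. Its linear and off-diagonal quadratic terms integrate to zero by symmetry. Integrating the diagonal terms and dividing by the denominator from (7) gives $b\varepsilon^2+o(\varepsilon^2)$. ∎

### 7.3. Proof of Lemmas

*Proof of Lemma 1.* Put $y=a_ns(\theta)-w_n$, so that $L_{j,n}(\theta)=E_\theta[K\{(y+W_n)/c_n\}^j]$. At $\theta=t/a_n$ we have $y\to Dt-w$.

If $c>0$, the limit follows from Condition 3, because $K$ is bounded, symmetric and almost everywhere continuous. Splitting the expectation according to whether $\|W_n\|\le\|y\|/2$ gives
$$
c_n^{-d}L_{j,n}(\theta)\le CM(\theta)(1+\|y\|)^{-\kappa}.\tag{9}
$$

If $c=0$, write
$$
c_n^{-d}L_{j,n}(\theta)=\int f_n(c_nv-y\mid\theta)K(v)^j\,dv.
$$
By Condition 5 this is bounded on $B$, and dominated convergence gives the limit. For large $\|y\|$, the region $\|c_nv\|\le\|y\|/2$ contributes at most $CM(\theta)\|y\|^{-\kappa}$. Monotonicity and integrability of $K$ imply $\bar K(r)\le Cr^{-d}$, so the remaining region contributes at most
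$$
c_n^{-d}\sup_{\|c_nv\|>\|y\|/2}K(v)\le Cc_n^{-d}(c_n/\|y\|)^{\max(d,\kappa)}\le C\|y\|^{-\kappa}.
$$
As $\|y\|\ge a_n\delta/2$ off $B$, (9) again holds for all $\theta$.

In both cases the stated bounds follow from (9) and the lower bounds on $\|s(\theta)\|$. ∎

*Proof of Lemma 2.* Take $\Lambda=I_d$ and $D^TD=I_p$, so that $P=D^T$, and write $a=a_n$ and $\varepsilon=\varepsilon_n$. The variable $Y=W_n-w_n$ satisfies
$$
{\rm pr}_\theta(\|Y\|\ge u)\le CM(\theta)(1+u)^{-\kappa},\qquad E_\theta\|Y\|\le CM(\theta).
$$
Off $B$, split according to whether $\|Y\|\le a\delta/2$ and use Condition 4(ii). This gives
$$
|R_n(\theta)|\le CM(\theta)(a^{-\kappa}+\varepsilon^\kappa/a)=M(\theta)\,o(\varepsilon^p/a).
$$
Without Condition 4(ii) the bound is $CM(\theta)(a^{-\kappa}+\varepsilon^\kappa)$, which is also $M(\theta)\,o(\varepsilon^p/a)$ if $a\bar\varepsilon_n^{\,\kappa-p}\to0$. That condition is used nowhere else. We may thus restrict both integrals to $B$.

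We next choose coordinates in which the level sets of $\|s\|$ are spheres. Put $\varrho(\theta)=\|s(\theta)\|/\|\theta\|$ and $x(\theta)=\varrho(\theta)\theta$, with $x(0)=0$. Writing $Ds(\theta)$ for the Jacobian, as $\theta\to0$ we have $\varrho\to1$ and
$$
\|\theta\|\nabla\varrho(\theta)=\frac{Ds(\theta)^Ts(\theta)}{\|s(\theta)\|}-\varrho(\theta)\frac{\theta}{\|\theta\|}\to0.
$$
Thus $x$ is continuously differentiable with Jacobian $I_p$ at zero, and is a local diffeomorphism. Choose $B$ to be a centred ball in $x$, and regard $s$, $h$ and the prior density as functions of $x$. Then
$$
\|s(x)\|=\|x\|,\quad s(x)=Dx+o(\|x\|),\quad h(x)=g^Tx+o(\|x\|),\quad\pi(x)=\pi(0)+o(1).
$$

By (6), $R_n=\int_0^1R_{n,\lambda}\,d\lambda$, where
$$
R_{n,\lambda}(x)={\rm pr}_x\{s(x)+Y/a\in\varepsilon O_\lambda\}-1\{s(x)\in\varepsilon O_\lambda\}.
$$
Write $x=(\varepsilon r_\lambda+y/a)u$, with $\|u\|=1$ and $y>-c_nr_\lambda$. The two events above can differ only if $\|Y\|\ge|y|$, so $|R_{n,\lambda}(x)|\le C(1+|y|)^{-\kappa}$. Since $c_n\ge1$ and $\kappa>p+1$, polar coordinates give, for $i=0,1$,
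$$
\int_B\|x\|^i|R_{n,\lambda}(x)|\,dx\le\frac{C\varepsilon^{p-1+i}}a\int\frac{(r_\lambda+|y|)^{p-1+i}}{(1+|y|)^\kappa}\,dy\le\frac{C\varepsilon^{p-1+i}}a(1+r_\lambda)^p.\tag{10}
$$
Integrating the case $i=0$ over $\lambda$ proves the first assertion.

For the second, fix $\lambda$ and write
$$
a\varepsilon^{-p}\int_BhR_{n,\lambda}\pi\,dx=\iint\frac{h(x)}\varepsilon\,\pi(x)\,(r_\lambda+y/c_n)^{p-1}R_{n,\lambda}(x)\,dy\,du.\tag{11}
$$
Here $du$ is surface measure on the unit sphere, or counting measure if $p=1$, and the range of $y$ corresponds to $x\in B$. The integrand is dominated by $C(r_\lambda+|y|)^p(1+|y|)^{-\kappa}$, and it tends to zero if $r_\lambda=0$.

If $r_\lambda>0$, the range of $y$ expands to the real line. For fixed $(y,u)$ we have $x\to0$, $a\|s(x)\|\to\infty$ and $s(x)/\|s(x)\|\to Du$. Condition 3 then gives
$$
\|as(x)+Y\|-c_nr_\lambda\to y+u^TD^T(W-w)
$$
in distribution. The limit has a continuous distribution, so for $y\ne0$,
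$$
R_{n,\lambda}(x)\to{\rm pr}\{y<u^TD^T(w-W)\}-1(y<0).
$$
The integral of this function over $y$ is $E\{u^TD^T(w-W)\}=u^TD^Tw$.

Let $v_p$ be the volume of the unit ball in $\mathbb R^p$. Since $\int uu^T\,du=v_pI_p$, expression (11) converges to $\pi(0)v_pr_\lambda^p\,g^TD^Tw$. By (10) we may integrate this limit over $\lambda$, and $v_p\int_0^1r_\lambda^p\,d\lambda=k_0$. ∎

*Proof of Lemma 3.* By (8), the density $f$ of $\xi$ is a nonincreasing function of a positive definite quadratic form. It is bounded because $k_0<\infty$, and it has a positive limit at zero. We have
$$
\eta_c(V)=\frac{E\{c\xi\,\phi(V-c\xi)\}}{E\{\phi(V-c\xi)\}}=V-\frac{\int z\,\phi(z)f\{(V-z)/c\}\,dz}{\int\phi(z)f\{(V-z)/c\}\,dz},
$$
the second form being valid for $0<c<\infty$. Dominated convergence in the first form gives continuity at finite $c$, and in the second form gives continuity at $c=\infty$.

The remaining claims are immediate for $c=\infty$. For $0<c<\infty$, rotate $\mathbb R^m$ so that the quadratic form is diagonal. The $i$th coordinate $\eta_{c,i}(V)$ is then odd in $V_i$ and even in every other coordinate.

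Condition on $c\xi+Z'=V$ and on the other coordinates of $\xi$. The density of $y=c\xi_i$ is proportional to $k(y)\phi(V_i-y)$, where $k$ is even and nonincreasing in $|y|$. Let $V_i>0$. Comparing the density at $y$ and $-y$ shows that its mean is positive. Comparing it at $V_i+y$ and $V_i-y$ shows that its mean is at most $V_i$. Hence $0<\eta_{c,i}(V)/V_i\le1$ whenever $V_i\ne0$.

For standard normal $V$, it follows that $\eta_c(V)$ has mean zero and a diagonal variance matrix whose diagonal entries lie in $(0,1]$. ∎

## 8. Proof of Results from Section 4

We now choose coordinates in which $A=G=I_d$ and $D=(I_p,0)^T$, so that $\mathcal I=I_p$ and $w=(U,V)$. Let $Z$ and $Z'$ be independent standard normal vectors in $\mathbb R^p$ and $\mathbb R^m$.

Under (5) with $c<\infty$, the proof of Theorem 1 shows that $t_n=a_n\theta_{\rm ABC}\to\psi_c(w)$. If also $c>0$, Lemma 1 shows that $L_{j,n}[\{t+\psi_c(w)\}/a_n]$ converges to
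$$
\mathcal L_j(t)=E\{k(t+Z,Z')^j\},\qquad k(y,z')=K\{(y+\psi_c(w)-U,\ z'-V)/c\}.
$$
When $\Lambda\propto A^{-1}$ we have $\psi_c(w)=U$. For the Gaussian kernel with $\Lambda=A^{-1}$ and $x=c^2$, direct integration gives, for every $j>0$,
$$
\mathcal L_j(t)=(1+j/x)^{-d/2}\exp\left\{-\frac{j(\|t\|^2+\|V\|^2)}{2(x+j)}\right\}.\tag{12}
$$

### 8.1. Proof of Theorem 2

The proof rests on two inequalities for the limiting model. The first applies the change-of-measure argument of Chapman & Robbins (1951) to a unit shift towards the origin.

**Lemma 4.** *For every integrable $f\ge0$ on $\mathbb R^p$,*
$$
\frac1p\left[\int\|t\|\,\{Ef(t+Z)^2\}^{1/2}\,dt\right]^2\ge\max\{1,e(p-1)\}\left(\int f\right)^2.
$$

*Proof.* Let $p\ge2$. Put $\bar f(t)=Ef(t+Z)$, so that $\int\bar f=\int f$, and put $u=t/\|t\|$. By the Cauchy–Schwarz inequality,
$$
\bar f(t-u)=E\{f(t+Z)\exp(-u^TZ-1/2)\}\le e^{1/2}\{Ef(t+Z)^2\}^{1/2}.
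$$
On $\|t\|>1$, substitute $y=t-u$ in polar coordinates. The integral in the lemma is then at least
$$
e^{-1/2}\int\frac{(\|y\|+1)^p}{\|y\|^{p-1}}\,\bar f(y)\,dy\ge e^{-1/2}\frac{p^p}{(p-1)^{p-1}}\int f,
$$
since the fraction is smallest at $\|y\|=p-1$. Concavity of the logarithm gives
$$
\frac{p^p}{(p-1)^{p-1}}=e\exp\left(\int_{p-1}^p\log r\,dr\right)\ge e\{p(p-1)\}^{1/2},
$$
which proves the result for $p\ge2$.

For $p=1$, use $\{Ef(t+Z)^2\}^{1/2}\ge E\{|Z|f(t+Z)\}$. The integral is then at least $\int f(y)E|Z(Z-y)|\,dy\ge\int f$. ∎

**Lemma 5.** *If $\Lambda\propto A^{-1}$, $m\ge5$ and $0<c<\infty$, then*
$$
\frac1p\left(\int\|t\|\,\mathcal L_2^{1/2}\,dt\right)^2\ge\sigma\left(\int\mathcal L_1\right)^2,\qquad\sigma=\{(m-4)/2\}^{1/2}.
$$

*Proof.* Here $k(y,Z')=\chi(\|y\|^2/2+Y)$, where $Y=\|Z'-V\|^2/2$ and $\chi$ is bounded and decreases to zero. Put $\chi_1(u)=E\chi(u+Y)$ and $\chi_2(u)=\{E\chi(u+Y)^2\}^{1/2}$. Jensen's inequality gives $\mathcal L_2(t)^{1/2}\ge E\chi_2(\|t+Z\|^2/2)$ and $E\|y-Z\|\ge\|y\|$. Hence
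$$
\frac{\int\|t\|\,\mathcal L_2^{1/2}\,dt}{\int\mathcal L_1}\ge\frac{\int_0^\infty r^p\chi_2(r^2/2)\,dr}{\int_0^\infty r^{p-1}\chi_1(r^2/2)\,dr}.\tag{13}
$$

By the Poisson mixture representation of the noncentral chi-squared distribution, $Y$ is distributed as $Y_0+Y_1$, where $Y_0$ is gamma with shape $m/2$ and unit scale, and $Y_1\ge0$ is independent of $Y_0$. The location score $\zeta=(m/2-1)/Y_0-1$ has mean zero and variance $\sigma^{-2}$. Differentiating the convolution with the gamma density gives $\chi_1'(u)=-E\{\chi(u+Y_0+Y_1)\zeta\}$. As $1$ and $\sigma\zeta$ are orthonormal, Bessel's inequality yields
$$
\chi_2^2\ge\chi_1^2+\sigma^2(\chi_1')^2.
$$

Let $J_i=\int_0^\infty r^{i+1}|\chi_1'(r^2/2)|\,dr$. Since $\chi_1$ decreases to zero, $\int_0^\infty r^{i-1}\chi_1(r^2/2)\,dr=J_i/i$ for $i\ge1$. The Minkowski and Cauchy–Schwarz inequalities give
$$
\left\{\int_0^\infty r^p\chi_2(r^2/2)\,dr\right\}^2\ge\frac{J_{p+1}^2}{(p+1)^2}+\sigma^2J_{p-1}^2\ge\frac{2\sigma J_{p+1}J_{p-1}}{p+1}\ge\frac{2\sigma J_p^2}{p+1}.
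$$
The denominator on the right of (13) is $J_p/p$. The square of (13) is therefore at least $2\sigma p^2/(p+1)\ge\sigma p$. ∎

*Proof of Theorem 2.* For every density $q$, the Cauchy–Schwarz inequality gives
$$
\{pQ_{j,n}(\varepsilon,q)\}^{1/2}\ge\frac{a_n\int\|\theta-\theta_{\rm ABC}\|\,\pi L_{j,n}^{1/2}\,d\theta}{\int\pi L_{1,n}}.\tag{14}
$$
This is the standard optimization of an importance proposal; compare Fearnhead & Prangle (2012). It suffices to bound the lower limit of the right-hand side along sequences satisfying (5).

If $c=\infty$, then $L_{j,n}^{1/2}\ge L_{1,n}$ shows that it is at least $a_n$ times the posterior mean of $\|\theta-\theta_{\rm ABC}\|$. By the proof of Theorem 1, $\theta_{\rm ABC}\to0$ and the posterior density is at most $C\varepsilon_n^{-p}$ on $B$. A ball about $\theta_{\rm ABC}$ whose radius is a small enough multiple of $\varepsilon_n$ thus has posterior probability at most $1/2$. The right-hand side of (14) is then at least $c_n/C\to\infty$.

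If $c=0$, Lemma 1 and Fatou's lemma show that it is at least $c_n^{-d/2}/C\to\infty$.

If $0<c<\infty$, the same two results show that its lower limit is at least
$$
\int\|t\|\,\mathcal L_j^{1/2}\,dt\Big/\int\mathcal L_1.\tag{15}
$$
With $f(y)=Ek(y,Z')$, we have $\mathcal L_2(t)\ge Ef(t+Z)^2$ and $\int\mathcal L_1=\int f$. Lemma 4 now proves (i), and Lemma 5 proves (ii).

For (iii), absorb the constant of proportionality in $\Lambda$ into $c$. By (12), $\mathcal L_1(t)=\alpha\exp[-\|t\|^2/\{2(x+1)\}]$ with $\alpha\le1$. For $j=1$, the ratio (15) is therefore at least $2^{p/2}\{2(x+1)\}^{1/2}E\|Z\|$. Since $E\|Z\|\ge p^{1/2}E|Z_1|\ge(p/2)^{1/2}$, its square is at least $p2^p$. ∎

### 8.2. Proof of Theorem 3

By tightness we may take $w_n\to w$, $x_n\to x$ and $\Delta_n\to\Delta$ to be deterministic. Then $\nu_n\to\nu=(m/2+\|V\|^2)^{1/2}$.

We first pass to the limit in the variance, for either kernel and any $c\in(0,\infty)$. Allow the third component of (3) to be any density which, when expressed in the variable $a_n\theta-U$, converges pointwise to a density $q_0$ that is positive almost everywhere. We have
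$$
pQ_{j,n}=\left\{\int\pi(t/a_n)L_{1,n}(t/a_n)\,dt\right\}^{-2}\int\|t-t_n\|^2\,\frac{\pi(t/a_n)^2L_{j,n}(t/a_n)}{a_n^{-p}q_n(t/a_n)}\,dt.
$$
On $a_nB$, Lemma 1 and $q_n\ge\beta T_n$ bound the last integrand by $C(1+\|t\|)^{2+p+\gamma-\kappa}$, which is integrable. Off $a_nB$, Lemma 1 and $q_n\ge\beta\pi$ bound its integral by $Ca_n^{2p+2-\kappa}\to0$. The reverse Fatou lemma gives
$$
\limsup_npQ_{j,n}\le\frac1{1-2\beta}\left(\int\mathcal L_1\right)^{-2}\int\|t\|^2\,\frac{\mathcal L_j(t)}{q_0(t)}\,dt.\tag{16}
$$
The same argument bounds the upper limit of $E(\omega_1^2)/(E\omega_1)^2$ by the right-hand side of (16) with $\|t\|^2$ removed.

For (i), $q_0(t)=\phi\{t;\Delta,(x+2)I_p\}$. Completing the square in (12) gives
$$
\frac{\mathcal L_2(t)}{q_0(t)(\int\mathcal L_1)^2}=\rho\,\phi\{t;-\Delta,(x+2)I_p\},
$$
where
$$
\rho=\left(1+\frac2x\right)^{p/2}\left\{1+\frac1{x(x+2)}\right\}^{m/2}\exp\left\{\frac{\|V\|^2}{(x+1)(x+2)}+\frac{\|\Delta\|^2}{x+2}\right\}.
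$$
Using $x\ge p+\nu+\|\Delta\|^2$ and $2/(x+2)\le\log(1+2/x)$, we obtain
$$
\rho\le\left(1+\frac2x\right)^{p/2}\exp\left(\frac{\nu^2/x+\|\Delta\|^2}{x+2}\right)\le\left(1+\frac2x\right)^{x/2}\le e.
$$
Moreover, by Jensen's inequality,
$$
(x+2)\left(1+\frac2x\right)^{x/2}=e\exp\left(\frac12\int_x^{x+2}\log r\,dr\right)\le e(x+1).
$$
Thus (16) gives
$$
\limsup_nQ_{2,n}\le\frac{\rho\,(x+2+\|\Delta\|^2/p)}{1-2\beta}\le\frac{e\,(x+1+\|\Delta\|^2/p)}{1-2\beta}.
$$

To prove (4), put $\bar\omega_i=\omega_i/E\omega_1$ and write
$$
a_n(\hat\theta-\theta_{\rm ABC})=\frac{N^{-1}\sum_i\bar\omega_ia_n(\theta_i-\theta_{\rm ABC})}{N^{-1}\sum_i\bar\omega_i}.
$$
The numerator has mean zero and expected squared norm $pQ_{2,n}/N$. The denominator has mean one and variance at most $\{e/(1-2\beta)+o(1)\}/N$. The event in (4) requires either that the squared norm of the numerator exceed $pu/4$, or that the denominator be less than $1/2$. Markov's and Chebyshev's inequalities give (4).

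Part (ii) follows by taking $\Delta_n=0$ and $x_n=p+\nu_n$, and then letting $\beta\to0$.

For (iii), set $x=3(p+\nu)$, and let $k$ and $\mathcal L_j$ still refer to the Gaussian kernel with $c^2=x$. For $0<\lambda<1$ define
$$
\mathcal U_\lambda(t)={\rm pr}\{k(t+Z,Z')\ge\lambda\}.
$$
This is the limiting likelihood for the uniform kernel with bandwidth $\{2x\log(1/\lambda)\}^{1/2}/a_n$. We have $\int_0^1\mathcal U_\lambda\,d\lambda=\mathcal L_1$, while Markov's inequality gives
$$
\int_0^1\mathcal U_\lambda^{1/2}\,d\lambda\le\int_0^\infty\min(1,\lambda^{-2}\mathcal L_4^{1/2})\,d\lambda=2\mathcal L_4^{1/4}.
$$
After integration over $t$, it follows that for some $\lambda\in(0,1)$,
$$
\frac{\int\|t\|\,\mathcal U_\lambda^{1/2}\,dt}{\int\mathcal U_\lambda}\le\frac{2\int\|t\|\,\mathcal L_4^{1/4}\,dt}{\int\mathcal L_1}.
$$
Apply (16) to the uniform kernel with this bandwidth, taking $\Delta_n=0$ and $q_0\propto\|t\|\,\mathcal U_\lambda^{1/2}$, and let $\beta\to0$. By (12) and $E\|Z\|\le p^{1/2}$,
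$$
\limsup_nQ^*_{1,n}\le4(x+4)\left(1+\frac4x\right)^{3p/4}\frac{(1+1/x)^m}{(1+4/x)^{m/4}}\exp\left\{\frac{3\|V\|^2}{(x+1)(x+4)}\right\}.
$$
Differentiation shows that $\log(1+u)-\tfrac14\log(1+4u)\le3u^2/2$ for $u\ge0$. The last display is therefore at most
$$
4(x+4)\exp\left(\frac{3p}x+\frac{3\nu^2}{x^2}\right)\le4e(x+4)\le12e(p+2+\nu).\qquad∎
$$
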